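\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\cost}{\ensuremath{\mathit{cost}}}
\newcommand{\kmedian}{\ensuremath{k}-median\xspace}
\newcommand{\newkmedian}{\textsc{recon}-\ensuremath{k}-\textsc{median}\xspace}
\newcommand{\lsalgo}{\texttt{LocalSearch}\xspace}

\title{Reconciliation $k$-median:\\ Analyzing Local Search with One Swap per Client}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The reconciliation \kmedian problem adds to the \kmedian objective
$\lambda$ times the sum of the distances between the chosen centers.
Ordozgoiti and Gionis proved that single-swap local search is within a factor
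$\max\{11,4\lambda\}$ of the optimum whenever the clusters of the two solutions
have a common size of at least $\lceil 2\lambda\rceil k$.
We give a short proof of this theorem, with factor $11$ for every $\lambda$
and for arbitrary sets of facilities.
It tests one swap for each client and uses only the triangle inequality and double counting.
The pairing of facilities and the multigraph factorization of the original proof are not needed.

We also revisit their factor $2(\lambda k+5)$ for clusters of arbitrary size.
We prove it for $\lambda\ge 1/2$, and show that it is false for every $\lambda<1/2$
once $k$ is large. The factor $\max\{\lambda k+5,k\}$ is valid for all $\lambda$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $k$ delegates must speak for a population and must also come to terms with one another.
Each person would like a delegate with similar views,
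while agreement is easier if the delegates are close together.
Ordozgoiti and Gionis~\cite{og} modeled this trade-off as follows.
Given clients $C$ and facilities $F$ in a metric space, and a weight $\lambda>0$,
choose a set $S\subseteq F$ of size $k$ minimizing
\begin{equation}
\label{eq:objective}
\cost(S)=\sum_{c\in C}\min_{s\in S}d(c,s)+\frac{\lambda}{2}\sum_{s\in S}\sum_{t\in S}d(s,t).
\end{equation}
They studied the algorithm that exchanges one facility at a time for as long as the cost drops.
Their main guarantee~\cite[Theorem~3]{og} is a factor $\max\{11,4\lambda\}$, independent of $k$.
It applies when $F=C$ and all clusters of the local and the global optimum
have the same size, at least $\lceil2\lambda\rceil k$.\footnote{Throughout, we refer to the
revised arXiv version of~\cite{og}, whose erratum adds the hypotheses $F=C$ and equal cluster sizes.}

Their proof has three combinatorial ingredients.
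The first is the central lemma of Arya et al.~\cite{arya},
which pairs optimal with local facilities and contains the analysis of local search for \kmedian.
The second is a $1$-factorization of a regular bipartite multigraph,
which selects distinct clients to pay for the distances between the two solutions.
The third is a charging argument for the distances between local facilities
that the pairing leaves out.

In this paper we dispense with all three.
Each client proposes the obvious swap: close the facility that serves it now,
and open the one that serves it in the optimum.
With clusters of equal size, all facilities take part in the same number of proposals,
and it is enough to add up their effects.

Our results are the following.
\begin{itemize}
\item
We prove the main guarantee of~\cite{og} from first principles (Theorem~\ref{thm:main}).
The proof gives the factor $11$ for every $\lambda$ and does not use the assumption $F=C$.
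\item
Separately, for $F=C$ and clusters of any size, we prove the factor $\max\{\lambda k+5,k\}$
(Theorem~\ref{thm:general}).
For every $\lambda$ we give local optima that cost more than $k-3$ times the optimum
(Theorem~\ref{thm:lower}).
\end{itemize}

\spara{A correction.}
The other guarantee in~\cite{og}, Theorem~2 there, asserts the factor $2(\lambda k+5)$ for $F=C$.
It cannot be proved as stated:
by Theorems~\ref{thm:general} and~\ref{thm:lower},
it holds for all $k$ if and only if $\lambda\ge1/2$.

\smallskip
Section~\ref{sec:related} discusses earlier work and what we take from it.
Section~\ref{sec:problem} fixes notation,
Section~\ref{sec:algorithm} gives the algorithm and the theorems,
and Section~\ref{sec:conclusions} concludes.
Complete proofs are in the Appendix; they rely on no outside result.

\section{Related work}
\label{sec:related}

Arya et al.~\cite{arya} showed that single-swap local search is a $5$-approximation for \kmedian.
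They choose test swaps according to which local facility serves a majority of each optimal cluster,
and they construct a permutation of each optimal cluster to reassign clients.
We borrow their way of rerouting a displaced client,
to the local facility of another client in the same optimal cluster,
and the cancellation that results from it.
The majority relation, the pairing and the permutations play no role here.

Gupta and Tangwongsan~\cite{gt} gave a simpler proof of the factor $5$,
in which the pairing comes from mapping each optimal facility to its nearest local one.
The simplest earlier route that we know to the main guarantee of~\cite{og}
is to substitute their argument for that of Arya et al.
This shortens the first of the three ingredients above and leaves the other two in place.
We use their pairing and reassignment for Theorem~\ref{thm:general} only.

From Ordozgoiti and Gionis~\cite{og} we take the idea of bounding the distance between
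a local and an optimal facility through a client that they share.
Our proof of Theorem~\ref{thm:general} follows their outline,
and inequality~\eqref{eq:upper} is theirs.
In it we replace their charging argument by a standard averaging of triangle inequalities,
familiar from work on dispersion~\cite{rrt}.

Spoerhase et al.~\cite{skrog} later obtained a constant-factor approximation for
reconciliation \kmedian through a connection with $k$-facility location.
That guarantee is for a different algorithm.\footnote{We describe~\cite{skrog} from its abstract,
and claim no priority over any lower-bound example that it may contain.}
We are not aware of an earlier proof of the guarantee of~\cite{og} that uses one swap per client.

\section{Problem formulation}
\label{sec:problem}

\subsection{Preliminaries}

Let $F$ and $C$ be finite subsets of a metric space $(X,d)$, possibly overlapping.
For a nonempty set $S\subseteq F$, define the \emph{service cost} and the \emph{disagreement}
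\[
f(S)=\sum_{c\in C}d(c,S),
\qquad
g(S)=\frac12\sum_{s\in S}\sum_{t\in S}d(s,t),
\]
where $d(c,S)=\min_{s\in S}d(c,s)$.
Each client is assigned to one nearest facility of $S$, with ties resolved in any fixed way.
The clients assigned to $s$ form the \emph{cluster} $N_S(s)$, so the clusters partition $C$.
We abbreviate $(S\setminus\{s\})\cup\{t\}$ to $S-s+t$.

\subsection{The reconciliation objective}

In this notation, the objective~\eqref{eq:objective} reads as follows.

\begin{problem}[\newkmedian~\cite{og}]
An instance is a tuple $(F,C,k,\lambda)$ with $1\le k\le|F|$ and $\lambda>0$.
A \emph{solution} is a $k$-element set $S\subseteq F$.
Find a solution for which $\cost(S)=f(S)+\lambda g(S)$ is smallest.
\end{problem}

\section{The local-search algorithm}
\label{sec:algorithm}

A solution $S$ is \emph{locally optimal} if $\cost(S-s+t)\ge\cost(S)$
for all $s\in S$ and $t\in F\setminus S$.
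These solutions are exactly the possible outputs of Algorithm~\ref{alg:ls},
the procedure analyzed in~\cite{og}.

\begin{algorithm}[ht]
\caption{Single-swap local search}
\label{alg:ls}
\begin{algorithmic}[1]
\Procedure{\lsalgo}{$F,C,k,\lambda$}
\State $S\gets$ any $k$-element subset of $F$
\While{some $s\in S$ and $t\in F\setminus S$ satisfy $\cost(S-s+t)<\cost(S)$}
\State $S\gets S-s+t$
\EndWhile
\State \Return $S$
\EndProcedure
\end{algorithmic}
\end{algorithm}

We first state what holds with no assumption on the clusters.

\begin{theorem}
\label{thm:general}
In an instance of \newkmedian with $F\subseteq C$,
every locally optimal solution $S$ and every solution $O$ satisfy
\[
\cost(S)\le(\lambda k+5)f(O)+\lambda k\,g(O)\le\max\{\lambda k+5,\,k\}\,\cost(O).
\]
\end{theorem}

This gives the factor $2(\lambda k+5)$ of~\cite[Theorem~2]{og} whenever $(1-2\lambda)k\le10$,
and in particular whenever $\lambda\ge1/2$.
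The proof in~\cite{og} ends with twice the middle expression above.
There the term $\lambda g(O)$ has coefficient $2k$,
so the stated factor does not follow for small $\lambda$.
The next result shows that it is in fact false whenever $(1-2\lambda)k\ge13$,
for example when $\lambda=1/4$ and $k=26$.

\begin{theorem}
\label{thm:lower}
For every $\lambda>0$ and $k\ge4$ there is an instance $(C,C,k,\lambda)$
with a locally optimal solution $S$ and a solution $O$ such that $\cost(S)>(k-3)\,\cost(O)$.
\end{theorem}

For large clusters of equal size, the dependence on $k$ disappears.

\begin{theorem}[Main theorem]
\label{thm:main}
In an instance $(F,C,k,\lambda)$ of \newkmedian,
let $S$ be locally optimal and let $O$ be any solution.
Suppose that all clusters of $S$ and of $O$ have the same size $q\ge2\lambda k$. Then
\[
\cost(S)\le 11f(O)+\lambda g(O)\le11\,\cost(O).
\]
\end{theorem}

Taking $F=C$ and $O$ optimal gives~\cite[Theorem~3]{og} in full,
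because $\lceil2\lambda\rceil k\ge2\lambda k$ and $11\le\max\{11,4\lambda\}$.

\section{Conclusions}
\label{sec:conclusions}

In the original analysis, equal cluster sizes serve only to control the disagreement term.
We have seen that they also make the choice of test swaps automatic,
which reduces the whole proof to sums over clients.
For clusters of arbitrary size, the ratio can be linear in $k$ however small $\lambda$ is.
We have not determined the exact worst-case ratio in either setting.
In particular, our bounds leave the factor $2(\lambda k+5)$ undecided
in the narrow range $10<(1-2\lambda)k<13$.

\appendix
\section{Appendix}

\subsection{Approximation guarantees}

For a client $c$, let $s_c\in S$ and $o_c\in O$ be the facilities to which it is assigned, and put
\[
a_c=d(c,s_c),\qquad b_c=d(c,o_c).
\]
Thus $f(S)=\sum_c a_c$, $f(O)=\sum_c b_c$, and $d(s_c,o_c)\le a_c+b_c$.
The two proofs below are independent, and we begin with the main theorem.

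\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $T=f(S)+f(O)$, and for each client $x$ let $S_x=S-s_x+o_x$.

\spara{No swap saves much service cost.}
For every client $x$,
\begin{equation}
\label{eq:one}
f(S_x)-f(S)\ge-\lambda k\,(a_x+b_x).
\end{equation}
If $o_x\in S$, this is clear because $S_x\subseteq S$.
Otherwise it follows from local optimality:
the swap changes $k-1$ of the distances in $g$, each by at most $d(s_x,o_x)\le a_x+b_x$.

\spara{The total effect of the swaps.}
Fix a client $c$, and let $A=N_S(s_c)$ and $B=N_O(o_c)$ be its two clusters.
For $y\in B$, the path $c,\,o_c,\,y,\,s_y$ gives
\begin{equation}
\label{eq:detour}
0\le d(c,s_y)-a_c\le b_c+b_y+a_y-a_c.
\end{equation}
Consider the change $d(c,S_x)-a_c$ as $x$ ranges over the clients.
\begin{itemize}
\item[--] If $x\in B$, then $o_c\in S_x$, so the change is at most $b_c-a_c$.
\item[--] If $x\notin A\cup B$, then $s_c\in S_x$, so the change is at most $0$.
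\item[--] If $x\in A\setminus B$, then $s_x=s_c$.
So for \emph{every} $y\in B\setminus A$ we have $s_y\in S_x$,
and the change is at most the right side of~\eqref{eq:detour}.
\end{itemize}
Since $|A|=|B|$, we have $|A\setminus B|=|B\setminus A|$,
so in the last case we can use each $y\in B\setminus A$ exactly once.
Adding the nonnegative terms~\eqref{eq:detour} for $y\in A\cap B$ as well, we get
\[
\sum_{x\in C}\bigl(d(c,S_x)-a_c\bigr)
\le q\,(b_c-a_c)+\sum_{y\in B}(b_c+b_y+a_y-a_c)
=2q\,(b_c-a_c)+\sum_{y\in B}(a_y+b_y).
\]
Now sum over $c$. Each client occurs as $y$ for exactly $q$ choices of $c$.
Together with~\eqref{eq:one}, this yields
\[
-\lambda k\,T\le\sum_{x\in C}\bigl(f(S_x)-f(S)\bigr)
\le2q\bigl(f(O)-f(S)\bigr)+qT
=q\bigl(3f(O)-f(S)\bigr).
\]
As $\lambda k/q\le1/2$, we obtain
\begin{equation}
\label{eq:f}
f(S)\le3f(O)+T/2.
\end{equation}

\spara{The disagreement.}
For any two clients $x$ and $y$,
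\[
d(s_x,s_y)\le d(o_x,o_y)+(a_x+b_x)+(a_y+b_y).
\]
There are $kq$ clients, so summing over all ordered pairs gives
$2q^2g(S)\le2q^2g(O)+2kq\,T$. Hence
\begin{equation}
\label{eq:g}
\lambda g(S)\le\lambda g(O)+T/2.
\end{equation}

Adding $f(O)$ to both sides of~\eqref{eq:f} shows that $T\le8f(O)$.
The sum of~\eqref{eq:f} and~\eqref{eq:g} is therefore
\[
\cost(S)\le3f(O)+\lambda g(O)+T\le11f(O)+\lambda g(O).\qedhere
\]
\end{proof}

When cluster sizes differ, the clients no longer propose all facilities equally often.
For that case we use the test swaps of Gupta and Tangwongsan~\cite{gt},
adjusted for facilities that lie in both solutions.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For $o\in O$, let $\eta(o)$ be a nearest facility of $S$.
Call $o$ \emph{shared} if $\eta(o')=\eta(o)$ for some other $o'\in O$.
If $r$ facilities are shared, they have at most $r/2$ images,
so $|S\setminus\eta(O)|\ge r/2$.
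Define $\pi\colon O\to S$ by sending the shared facilities outside $S$
into $S\setminus\eta(O)$, at most two to each point,
and setting $\pi(o)=\eta(o)$ for the rest.
The rest have distinct images, because each of them is unshared or is its own image.
Hence every $s\in S$ has at most two preimages under $\pi$.
Moreover, $\pi(o)=o$ if $o\in S$, and $\pi(o)\notin\eta(O\setminus\{o\})$ if $o\notin S$.

Write $\phi(u)=\sum_{t\in S}d(u,t)$. We claim that every $o\in O$ satisfies
\begin{equation}
\label{eq:swap}
0\le\sum_{c\in N_O(o)}(b_c-a_c)+\sum_{c\in N_S(\pi(o))}2b_c
+\lambda\bigl(\phi(o)-\phi(\pi(o))\bigr).
\end{equation}
If $o\in S$, this holds because $\pi(o)=o$ and $a_c\le b_c$ on $N_O(o)$.
Otherwise consider the solution $S-\pi(o)+o$.
Send the clients of $N_O(o)$ to $o$.
Send every other client $c$ of $N_S(\pi(o))$ to $\eta(o_c)$,
which is still open and lies at distance at most $b_c+d(o_c,s_c)\le a_c+2b_c$ from $c$.
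The disagreement grows by at most $\phi(o)-\phi(\pi(o))$,
so local optimality gives~\eqref{eq:swap}. Summing over $o$,
\begin{equation}
\label{eq:sum}
f(S)+\lambda\sum_{o\in O}\phi(\pi(o))\le5f(O)+\lambda\sum_{o\in O}\phi(o).
\end{equation}

For any point $u$, summing $d(s,t)\le d(u,s)+d(u,t)$ over all $s,t\in S$ gives $g(S)\le k\phi(u)$.
So the left side of~\eqref{eq:sum} is at least $\cost(S)$.
On the right side, every $t\in S$ is itself a client, and therefore
\begin{equation}
\label{eq:upper}
\sum_{o\in O}\phi(o)\le\sum_{t\in S}\sum_{o\in O}\bigl(b_t+d(o_t,o)\bigr)\le kf(O)+kg(O).
\end{equation}
Substituting in~\eqref{eq:sum} proves the theorem.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose an integer $W$ so large that $\delta=\lambda(k-3)/W$ satisfies
$\delta<1$ and $(k-3)\binom{k-1}{2}\delta<2$.
Let $C$ consist of a group $Y$ of $k-1$ points and groups $Z_1,\dots,Z_{k-1}$ of $W$ points each.
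Distinct points are at distance $\varepsilon\in(0,\delta)$ if they are in the same group,
at distance $\delta$ if they are in two different groups $Z_i$,
and at distance $1$ otherwise. This is an ultrametric.

Let $S=Y\cup\{z\}$ with $z\in Z_1$.
Every unselected point $t$ lies in some $Z_i$.
Swapping $z$ for $t$ leaves the cost unchanged, by symmetry.
Swapping a point of $Y$ for $t$ raises the number of selected pairs at distance $1$
from $k-1$ to $2(k-2)$, and leaves a point of $Y$ selected.
As $\varepsilon\to0$, the change in cost therefore tends to
\[
\lambda(k-3)>0\quad\text{if }t\in Z_1,
\qquad\qquad
\lambda(k-3+\delta)-W\delta=\lambda\delta>0\quad\text{otherwise}.
\]
So $S$ is locally optimal for all sufficiently small $\varepsilon$.

Let $O$ contain one point from each of the $k$ groups. As $\varepsilon\to0$,
\begin{align*}
\cost(S)&\to(k-2)W\delta+\lambda(k-1)=\lambda\bigl((k-3)(k-1)+2\bigr),\\
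\cost(O)&\to\lambda\Bigl(k-1+\tbinom{k-1}{2}\delta\Bigr).
\end{align*}
By the choice of $W$, the first limit is more than $k-3$ times the second.
Any sufficiently small $\varepsilon$ gives the required instance.
\end{proof}

\end{document}
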